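\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Extrapolation in regression models with Mat\'ern errors: discrete versus continuous observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction at a point $t_0$ outside a compact region $\T\subset\R^d$, $d\ge2$, in a linear model with a smooth trend and isotropic Mat\'ern errors. The region is Lipschitz, and its boundary is smooth outside a closed null set. We prove that the mean squared error of the best $n$-point design exceeds that of continuous observation of $\T$ by $(A+o(1))\,n^{-1/(d-1)}$. The exponent does not depend on the smoothness of the field, and it is the same if all existing derivatives are observed. The constant $A$ is an integral over the boundary times a positive factor, which we do not evaluate. For polynomial trends and regions with connected complement, $A>0$ for almost every $t_0$, and for every $t_0$ if the whole boundary is smooth. Whenever $A>0$, asymptotically optimal designs concentrate on the boundary, with a density that we identify.
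\end{abstract}

\section{Introduction}

A quantity that can be measured only inside a region $\T\subset\R^d$ is often needed at a point $t_0$ outside it. The usual tool is kriging \citep{Stein}, which starts from the model
\begin{equation}\label{model}
y(t)=f^\top(t)\theta+\epsilon(t).
\end{equation}
Here $f:\R^d\to\R^m$ is known, $\theta\in\R^m$ is unknown and $\epsilon$ is a centred random field. In this paper $d\ge 2$ and $\mathbb E[\epsilon(t)\epsilon(t')]=K(t-t')$, where
\begin{equation}\label{matern}
K(x)=K_\lambda(x)=(2\pi)^{-d}\int_{\R^d}\frac{e^{i\omega^\top x}\,d\omega}{(\lambda^2+|\omega|^2)^{s}},\qquad s=\nu+\frac d2,\quad \nu,\lambda>0 .
\end{equation}
Up to a constant factor, this is the isotropic Mat\'ern kernel of smoothness $\nu$.

Write $\MSE(X)$ for the mean squared error of the best linear unbiased predictor (BLUP) of $y(t_0)$ based on observations on a set $X\subset\T$, and put $\MSE(X)=\infty$ if there is no unbiased predictor. \citet{DPZ} developed the BLUP for continuous observations, that is, for $X=\T$. They computed it on intervals and, for separable kernels, on squares. In their tables, small grids come very close to $\MSE(\T)$, especially when derivatives are recorded on the boundary. We ask how close a design of given size can come. The quantities of interest are
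$$
E(X)=\MSE(X)-\MSE(\T),\qquad E_n=\inf\{E(X):X\subset\T,\ |X|\le n\}.
$$

For smooth $f$ and a class of regions that includes smooth domains and convex polytopes, we prove that
\begin{equation}\label{main}
\lim_{n\to\infty}n^{1/(d-1)}E_n=\kappa\Big(\int_{\partial\T}|\psi|^{p}\,d\sigma\Big)^{2/p},\qquad p=\frac{2(d-1)}d .
\end{equation}
Here $\sigma$ is surface measure, $\kappa>0$ depends only on $d$ and $\nu$, and $\psi$ is the leading coefficient of the continuous BLUP at the boundary. For polynomial trends and regions with connected complement, the limit is positive at almost every $t_0$, and at every $t_0$ if the boundary is smooth. In these cases no design does better than order $1/n$ in the plane or $1/\sqrt n$ in space, however large $\nu$ is. Observing derivatives can only change $\kappa$. In contrast, the separable Mat\'ern $3/2$ model of \citet{DPZ} on the square has an excess $O(n^{-2})$ when derivatives are used.

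Asymptotically optimal designs for correlated errors go back to \citet{SY}; see \citet{Ritter} for later work. In that theory the rate improves with the smoothness of the process, and the design density is spread over the region. The results closest to ours concern boundary effects in kernel interpolation, because for a known mean $E(X)$ is the squared error of the interpolant of $K(\cdot-t_0)$ in the reproducing kernel Hilbert space on $\T$. For surface splines of integer order, \citet{J98,J01} showed that the boundary limits the rate in terms of the fill distance, and \citet{Hang} restored the rate by adding centres near the boundary. \citet[Prop.~3.2]{LM} announced, without proof, an estimate for these splines on graded point sets. After counting the points it gives a squared error $O(n^{-1/(d-1)})$, so for such splines the order of our upper bound is implicit in their work. \citet{KSW} relate faster rates to boundary conditions on the target function. We know of no earlier lower bound of this order that holds for all designs with $n$ points, and of no earlier result on the limit \eqref{main} or on the limiting design.

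Section~\ref{sec2} states the results for observations of the field alone. Section~\ref{sec3} adds derivatives and compares isotropic and separable kernels on the square. The theorems are proved in Section~\ref{sec4}. The Appendix derives the boundary behaviour of the continuous BLUP from the regularity theory of \citet{Grubb}.

\section{Prediction without derivatives}\label{sec2}

\subsection{The continuous BLUP and its boundary coefficient}

The following assumption is in force throughout.

\medskip
{\bf Assumption B.} {\it
(1) $\T$ is the closure of a bounded Lipschitz domain in $\R^d$, $d\ge2$. There is a relatively open set $\Sigma\subset\partial\T$ with $\sigma(\partial\T\setminus\Sigma)=0$ such that $\partial\T$ is of class $C^\infty$ near every point of $\Sigma$.

(2) The kernel is \eqref{matern}, $t_0\notin\T$, and the components of $f$ belong to $C^\infty(\R^d)$ and are linearly independent on $\T$. The case $m=0$ of a known mean is allowed.}
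\medskip

We equip the real Sobolev space $H^{-s}=H^{-s}(\R^d)$ with the norm
$$
\|\mu\|^2=\|\mu\|_\lambda^2=(2\pi)^{-d}\int|\hat\mu(\omega)|^2(\lambda^2+|\omega|^2)^{-s}d\omega ,
$$
so that $\langle\mu,\mu'\rangle=\mu(K*\mu')$. For a signed measure, $\|\mu\|^2$ is the variance of $\int\epsilon\,d\mu$. Let $H_\T$ be the subspace of distributions supported in $\T$. Test functions supported in the interior of $\T$ are dense in $H_\T$ \citep[Thm.~3.29]{McLean}, and hence so are finite combinations of point masses. Thus $H_\T$ describes the mean-square limits of linear statistics of the observations on $\T$.

An element $\mu\in H_\T$ is an unbiased predictor if $\mu(f)=f(t_0)$, and then its mean squared error is $\|\delta_{t_0}-\mu\|^2$. The \emph{continuous BLUP} is the unique minimizer $\Lambda$, and $\MSE(\T)$ is the minimum. If the BLUP measure of \citet{DPZ} exists, it equals $\Lambda$; we do not assume that it exists. By orthogonality, there is $c\in\R^m$ such that
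\begin{equation}\label{normal}
K*\Lambda=g\ \text{ on }\T,\qquad g=K(\cdot-t_0)+c^\top f,
\end{equation}
and every unbiased $\mu\in H_\T$ satisfies
\begin{equation}\label{pyth}
\|\delta_{t_0}-\mu\|^2-\MSE(\T)=\|\Lambda-\mu\|^2 .
\end{equation}

Let $\rho$ be the signed distance to $\partial\T$, positive inside. Let $I^a(x)=x_+^a/\Gamma(a+1)$ for $a>-1$, and define the distributions $I^a$ for other real $a$ by $I^{a-1}=(I^a)'$. For example, $I^{-1}=\delta_0$. Finally, let $e(x)$ be the error of the continuous BLUP of $y(x)$.

\begin{proposition}\label{prop}
Near each point of $\Sigma$ there are smooth functions $\psi_j$ such that
\begin{equation}\label{expansion}
\Lambda=\sum_{j=0}^{\lceil s\rceil}\psi_j\,I^{j-s}(\rho).
\end{equation}
If $n_z$ is the outer unit normal at $z\in\Sigma$, the function $\psi=\psi_0|_\Sigma$ is given by
\begin{equation}\label{psi}
\psi(z)=\Gamma(s+1)\lim_{r\downarrow0}r^{-s}\,\mathrm{Cov}\big(e(t_0),e(z+rn_z)\big).
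\end{equation}
\end{proposition}

We call $\psi$ the \emph{boundary coefficient}. It measures how strongly the error at $t_0$ is correlated with the error just outside the region at $z$.

\subsection{Prediction from $n$ points}

Our first theorem is a lower bound for an arbitrary sequence of designs. Put $\xi_n=n^{-1}\sum_{x\in X_n}\delta_x$.

\begin{theorem}\label{th1}
There is a constant $\kappa=\kappa(d,\nu)\in(0,\infty)$ with the following property. Let $X_n\subset\T$ with $|X_n|\le n$, and suppose that $\xi_n$ converges weakly to a measure $\xi$ along some sequence of values of $n$. Let $w$ be the density of the part of $\xi$ that is absolutely continuous with respect to $\sigma$. Then, along that sequence,
$$
\liminf n^{1/(d-1)}E(X_n)\ \ge\ \kappa\int_{\{\psi\ne0\}}\frac{\psi^2}{w^{1/(d-1)}}\,d\sigma .
$$
\end{theorem}

The second theorem shows that the smallest value of this bound is attained.

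\begin{theorem}\label{th2}
We have $\psi\in L^p(\sigma)$, and \eqref{main} holds with the constant $\kappa$ of Theorem~\ref{th1}. If $\psi\not\equiv0$, $|X_n|\le n$ and $E(X_n)/E_n\to1$, then $\xi_n$ converges weakly to the probability measure on $\partial\T$ whose density is proportional to $|\psi|^{p}$.
\end{theorem}

In the plane $p=1$, so the limit in \eqref{main} is $\kappa(\int|\psi|\,d\sigma)^2$ and the optimal density is proportional to $|\psi|$. If $\psi\not\equiv0$ and $\xi_n$ tends to the uniform distribution on $\T$, then $w=0$ and $E(X_n)/E_n\to\infty$.

\begin{remark}
The proofs of \eqref{expansion} and of these two theorems use only \eqref{pyth} and the fact that $K*\Lambda$ agrees on $\T$ with a smooth function. They therefore also cover estimation of a linear combination of the components of $\theta$, and prediction of a weighted average of $y$ over a compact set disjoint from $\T$.
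\end{remark}

\subsection{Positivity of the limit}

We say that the trend is \emph{polynomial} if $m=0$ or if the components of $f$ span the space of all polynomials up to some degree. The location scale model $f=1$ is an example.

\begin{theorem}\label{th3}
Suppose that the trend is polynomial and $\R^d\setminus\T$ is connected.

(a) If $\Sigma=\partial\T$, then $\psi\not\equiv0$ for every $t_0\notin\T$.

(b) In general, for each $z\in\Sigma$ the value $\psi(z)$ is a real-analytic function of $t_0\in\R^d\setminus\T$ that does not vanish identically. In particular, $\psi\not\equiv0$ for almost every $t_0\notin\T$.
\end{theorem}

Since $\psi$ is continuous on $\Sigma$, the limit \eqref{main} is positive whenever $\psi\not\equiv0$. We do not know whether exceptional points $t_0$ occur for regions with corners, and we do not know the numerical value of $\kappa$.

\section{Prediction with derivatives}\label{sec3}

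The field has mean-square derivatives of integer order $q$ exactly when $q<\nu$. Suppose that all derivatives $\partial^\alpha y(x)$ with $|\alpha|\le q$ are recorded at each site $x\in X$, and that only the number of sites is counted. Since $\partial^\alpha\delta_x\in H_\T$ for $x\in\T$, derivatives add nothing to continuous observation. Hence $\Lambda$, $\psi$ and $\MSE(\T)$ are unchanged, and Theorem~\ref{th3} still applies.

\begin{theorem}\label{th4}
For every integer $0\le q<\nu$, Theorems~\ref{th1} and~\ref{th2} hold for designs with derivatives up to order $q$, with a constant $\kappa=\kappa(d,\nu,q)\in(0,\infty)$.
\end{theorem}

\begin{example}
Take the location scale model on $\T=[0,1]^2$, and let $k(r)=(1+\lambda|r|)e^{-\lambda|r|}$.

For the separable kernel $k(x_1)k(x_2)$, \citet[Example~3.2]{DPZ} show that the continuous BLUP is a functional at the point of $\T$ nearest to $t_0$ plus a multiple of $G\otimes G$. The functional $G$ consists of a multiple of Lebesgue measure on $[0,1]$ and of values and derivatives at the endpoints. Replace Lebesgue measure by the trapezoidal rule with $N$ nodes. This preserves unbiasedness and changes $G$ by $O(N^{-2})$ in $H^{-2}(\R)$. It therefore changes $G\otimes G$ by $O(N^{-2})$ in the tensor product norm. By the analogue of \eqref{pyth}, $n=N^2+1$ sites with derivatives give an excess $O(n^{-2})$.

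For the isotropic kernel $k(|x|)$, which has the same covariances along the coordinate axes, Theorems~\ref{th3} and~\ref{th4} give $E_n\sim A/n$ with $A>0$ for almost every $t_0\notin\T$. This holds even if the gradient is observed at every site.
\end{example}

\section{Proofs}\label{sec4}

We fix an integer $0\le q<\nu$, so Theorem~\ref{th4} is proved together with Theorems~\ref{th1} and~\ref{th2}. By \eqref{pyth}, the task is to approximate $\Lambda$ by distributions with finite support. We follow the pattern of Zador's theorem in quantization \citep{GL}: solve a homogeneous model problem by tiling, then add up local contributions. Our norm is not local, and we localize it with defect measures in the spirit of \citet{Gerard}.

The letter $C$ denotes constants that may change from line to line, $\tau_x$ is translation by $x$, and $L>2s+2$ is a fixed integer. A \emph{mollifier} is a test function $M$ with integral $1$ whose moments of orders $1,\dots,L-1$ vanish. We write $M_t$ for its dilate by the factor $t$, normalized to have integral $1$.

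\subsection{The penalized problem and its localization}

Let $\D$ be either $\T$ or the half-space $\Pi=\{x=(x',x_d):x_d\ge0\}$; in the second case $\rho=x_d$. A \emph{rule} is a finite linear combination $Q$ of distributions $\partial^\alpha\delta_x$ with $x\in\D$ and $|\alpha|\le q$. Let $\#Q$ be the number of its sites. Multiplication by a smooth function maps a rule to a rule, and so does a smooth change of variables that respects the regions.

For compactly supported $\mu\in H_\D$, the \emph{cost} of $Q$ at level $h>0$ is
$$
h^{-1}\|\mu-Q\|^2+h^{d-1}\#Q .
$$
Let $\Phi_h(\mu)$ be the infimum of the cost, and let $\Phi^+(\mu)$ and $\Phi^-(\mu)$ be its upper and lower limits as $h\to0$. Adding rules, and multiplying them by a number $r\neq0$, gives
\begin{gather}
\Phi_h(\mu+\mu')^{1/2}\le\Phi_h(\mu)^{1/2}+\Phi_h(\mu')^{1/2},\label{tri}\\
\Phi_h(r\mu)=|r|^p\,\Phi_{h|r|^{-2/d}}(\mu).\label{hom}
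\end{gather}
In particular, $\Phi^\pm(\mu+\mu')=\Phi^\pm(\mu)$ if $\Phi^+(\mu')=0$. Put $J=(\lambda^2-\Delta)^{-s/2}$, so that $\|\mu\|=\|J\mu\|_{L^2}$.

\begin{lemma}\label{weak}
Let $u_k$ and $u_k'$ tend weakly to $0$ in $H^{-s}$.

(a) For $\chi\in C_c^\infty(\R^d)$ we have $\|\chi u_k\|^2=\int\chi^2(Ju_k)^2dx+o(1)$.

(b) If $u_k$ and $u_k'$ are supported in two fixed disjoint compact sets, then $\langle u_k,u_k'\rangle\to0$.

(c) Let $F$ be a diffeomorphism defined on an open set $U$, and let all $u_k$ be supported in a fixed compact subset of $U$. Then $\|u_k\circ F^{-1}\|^2\le a_F\|u_k\|^2+o(1)$, where $a_F=\sup_U|\det DF|\,|DF|^{2s}$ and $|DF|$ is the operator norm.
\end{lemma}

\begin{proof}
On the Fourier side, the operator $J\chi J^{-1}-\chi$ has a kernel bounded by $C(1+|\omega|)^{-1}(1+|\omega-\omega'|)^{-d-1}$. It is therefore compact on $L^2$, which gives (a).

In (b) and (c), Rellich's theorem gives $u_k\to0$ in $H^{-s-1/2}$. Part (b) follows because $K$ is smooth away from the origin. The quadratic form $\|u\circ F^{-1}\|^2$ is that of a pseudodifferential operator with principal symbol
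$$
|\det DF(x)|\;|(DF(x)^{\top})^{-1}\omega|^{-2s}\le a_F|\omega|^{-2s}.
$$
By G\aa rding's inequality, it is at most $(a_F+\ve)\|u\|^2+C_\ve\|u\|^2_{H^{-s-1/2}}$ for every $\ve>0$. This gives (c).
\end{proof}

A sequence of rules $Q_k$ for $\mu$ at levels $h_k\to0$ is called \emph{regular} if the normalized errors $u_k=h_k^{-1/2}(\mu-Q_k)$ tend weakly to $0$.

\begin{lemma}\label{local}
(a) If the rules $Q_k$ have bounded cost, there is a regular sequence $Q_k'$ with $\|\mu-Q_k'\|\le\|\mu-Q_k\|$ that uses only $o(h_k^{1-d})$ sites besides those of $Q_k$.

(b) If $\Phi_{h_k}(\mu)$ is bounded and $U$ is a neighbourhood of $\supp\mu$, there is a regular sequence of cost $\Phi_{h_k}(\mu)+o(1)$ with sites in a fixed compact subset of $U$.

(c) For finitely many test functions $\chi_j$ with disjoint supports and $|\chi_j|\le1$, we have $\Phi^-(\mu)\ge\sum_j\Phi^-(\chi_j\mu)$. For finitely many $\mu_j$ with disjoint supports, we have $\Phi^+(\sum_j\mu_j)\le\sum_j\Phi^+(\mu_j)$.

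(d) Let $F$ be a diffeomorphism on a neighbourhood $U$ of $\supp\mu$ that maps $U\cap\D$ into $\D'\in\{\T,\Pi\}$. Then $\Phi^\pm(\mu\circ F^{-1})\le\max(1,a_F)\,\Phi^\pm(\mu)$, where the left side refers to $\D'$.
\end{lemma}

\begin{proof}
(a) Add to the sites of $Q_k$ the first $\lfloor h_k^{-1/2}\rfloor$ terms of a fixed dense sequence in $\D$. Let $Q_k'$ be the orthogonal projection of $\mu$ onto the rules with these sites. The normalized errors are bounded. Each of their weak limit points lies in $H_\D$ and is orthogonal to all point masses in $\D$, so it is zero.

(b) Apply (a) to nearly optimal rules. Then multiply them by a test function $0\le\chi\le1$ that is supported in $U$ and equals $1$ near $\supp\mu$. The normalized error becomes $\chi u_k$, and $\|\chi u_k\|^2\le\|u_k\|^2+o(1)$ by Lemma~\ref{weak}(a).

(c) If $\Phi^-(\mu)<\infty$, take a regular sequence whose cost tends to $\Phi^-(\mu)$, and use $\chi_jQ_k$ as a rule for $\chi_j\mu$. Then $\sum_j\#(\chi_jQ_k)\le\#Q_k$, and $\sum_j\|\chi_ju_k\|^2\le\|u_k\|^2+o(1)$ by Lemma~\ref{weak}(a). This proves the first inequality. For the second, apply (b) in disjoint neighbourhoods, add the rules and use Lemma~\ref{weak}(b).

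(d) Combine (b) with Lemma~\ref{weak}(c).
\end{proof}

\subsection{Graded grids}

We say that a compact set $B\subset\D$ has \emph{area at most $a$} if, for some $\ve>0$ and all $r>0$, the set $\{x:\dist(x,B)\le\ve,\ 0\le\rho(x)\le r\}$ has volume at most $ar$.

\begin{lemma}\label{grid}
There are $C,\beta>0$, depending only on $d$ and $\nu$, with the following property. Let $B$ have area at most $a$, let $h\le h_0(B,a)$ and let $R\ge1$. If a function $G$ vanishes outside $B\cap\{\rho\ge Rh\}$ and
\begin{equation}\label{layer}
\int_{\{\rho\ge r\}}G^2dx\le b\,r^{1-2s}\qquad\text{for all }r>0,
\end{equation}
then $\Phi_h(G)\le CR^{-\beta}(a+b)$.
\end{lemma}

\begin{proof}
Since $2s>d\ge2$, we can choose $\vartheta$ with $1/d<\vartheta<1-1/(2s)$. Let $G_i$ be the restriction of $G$ to $B_i=B\cap\{2^ih\le\rho<2^{i+1}h\}$. Only indices $i\ge0$ with $2^{i+1}>R$ and $2^ih\le\max_B\rho$ occur.

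Cover $B_i$ by those cubes of a lattice of mesh $\ell_i=2^{\vartheta i}h/(2\sqrt d)$ that meet it. They lie in $\{0<\rho\le2^{i+2}h\}$, and $\ell_i=O(h^{1-\vartheta})$ uniformly in $i$. For small $h$ their number is therefore at most
\begin{equation}\label{count}
a\,2^{i+2}h\,\ell_i^{-d}=Ca\,h^{1-d}\,2^{-i(\vartheta d-1)}.
\end{equation}
Place in each cube a scaled copy of a fixed finite set that determines the polynomials of degree less than $s$. Suppose $v\in H^s$ vanishes at all these points. The Bramble--Hilbert lemma, valid also for fractional $s$ \citep{DS}, bounds the $L^2$ norm of $v$ on each cube by $C\ell_i^s$ times its Sobolev seminorm of order $s$ on that cube. Summing the squares gives $\|v\|_{L^2(B_i)}\le C\ell_i^s\|J^{-1}v\|_{L^2}$. By duality, there is a rule $Q_i$ on these points with
\begin{equation}\label{err}
\|G_i-Q_i\|\le C\ell_i^s\|G_i\|_{L^2}\le C\sqrt{bh}\;2^{-i(s-1/2-\vartheta s)} .
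\end{equation}
Both $\vartheta d-1$ and $s-1/2-\vartheta s$ are positive. Summing \eqref{count} and \eqref{err} over $i$ proves the lemma.
\end{proof}

We record two consequences. First, letting $R\to\infty$ gives
\begin{equation}\label{interior}
\Phi^+(G)=0\quad\text{if $G\in L^2$ has compact support in the interior of $\D$.}
\end{equation}
Second, suppose that for all small $h$ there is a function $G_h$ as in the lemma, with $R=1$, such that $\|\mu-G_h\|^2\le bh$. Then $\Phi_h(\mu)\le C(a+b)$. Applying this to $(a/b)^{1/2}\mu$ and using \eqref{hom}, we obtain
\begin{equation}\label{ab}
\Phi^+(\mu)\le C\,a^{1/d}\,b^{p/2}.
\end{equation}

The next lemma shows that edges and corners contribute nothing to the limit. Its first step is a translation argument of the kind used by \citet{Savare}.

\begin{lemma}\label{corner}
There is a constant $C$ such that every $\chi\in C^\infty(\R^d)$ with $|\chi|\le1$ satisfies
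$$
\Phi^+(\chi\Lambda)\le C\,\sigma(\partial\T\cap\supp\chi)^{1/d}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: moving $\Lambda$ inwards.} Let $\tilde g\in C_c^\infty$ agree with $g$ near $\T$. By \eqref{normal},
\begin{equation}\label{energy}
\|\mu-\Lambda\|^2=\|\mu\|^2-\|\Lambda\|^2-2(\mu-\Lambda)(\tilde g),\qquad\mu\in H_\T .
\end{equation}
Glue the inward directions of the Lipschitz charts by a partition of unity and multiply by a large constant. This gives a smooth compactly supported vector field $V$ whose flow satisfies $\rho(F_t(x))\ge2t$ for $x\in\T$ and small $t>0$. Define $\Lambda_t(v)=\Lambda(v\circ F_t)$.

The operator $J^{-1}(V\cdot\nabla)J$ differs from $V\cdot\nabla$ by an operator of order zero, so its symmetric part is bounded on $L^2$. Gronwall's inequality and duality give $\|\Lambda_t\|\le e^{Ct}\|\Lambda\|$. For $|x|\le t$ we have $\tau_x\Lambda_t\in H_\T$, and $(\tau_x\Lambda_t-\Lambda)(v)=O(t)$ for each test function $v$. Translations preserve the norm, so \eqref{energy} yields
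\begin{equation}\label{shift}
\|\tau_x\Lambda_t-\Lambda\|^2\le Ct,\qquad|x|\le t .
\end{equation}
By the triangle inequality, $\|\tau_x\Lambda-\Lambda\|^2\le C|x|$. Taking $x$ of length $1/r$ along each coordinate axis, we obtain
\begin{equation}\label{dyadic}
\int_{r\le|\omega|\le2r}|\hat\Lambda(\omega)|^2d\omega\le Cr^{2s-1},\qquad r\ge1 .
\end{equation}

\emph{Step 2: an interior estimate.} Let $P=(\lambda^2-\Delta)^s$ and $u=K*\Lambda-\tilde g$. Then $u=0$ on $\T$ and $\Lambda=Pu+P\tilde g$. In particular, $\Lambda$ is smooth in the interior of $\T$. Take a mollifier $M$ supported in the unit ball. For bounded $r>0$, summing \eqref{dyadic} over dyadic shells gives
$$
\|P(u*M_r)\|_{L^2}\le Cr^{1/2-s},\qquad\|u-u*M_r\|_{L^2}\le Cr^{s+1/2}.
$$
The function $u-u*M_r$ vanishes on $\{\rho>r\}$, and the convolution kernel of $P$ is $O(|x|^{-d-2s})$ away from the origin. By Young's inequality, the norm of $P(u-u*M_r)$ in $L^2(\{\rho>2r\})$ is at most $Cr^{-2s}r^{s+1/2}$. Hence $\Lambda$ satisfies \eqref{layer} for some $b$.

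\emph{Step 3: approximation by functions.} Put $G_t=\Lambda_t*M_t$, which is supported in $\{\rho\ge t\}$. Averaging the estimates of Step~1 over $x$ shows that $\|\Lambda-G_t\|^2\le Ct$ and that $t^{-1/2}(\Lambda-G_t)\to0$ weakly. By \eqref{shift} and \eqref{dyadic},
$$
\|G_t\|_{L^2}\le Ct^{-s}\|\Lambda_t-\Lambda\|+\|\Lambda*M_t\|_{L^2}\le Ct^{1/2-s}.
$$
If $r$ exceeds a sufficiently large fixed multiple of $t$, then $\int_{\{\rho\ge r\}}G_t^2\le C\int_{\{\rho\ge r/2\}}\Lambda^2$, because the flow moves points by $O(t)$. Together with Step~2, these bounds give \eqref{layer} for $G_t$, with $b$ independent of $t$.

\emph{Step 4: conclusion.} Let $Z=\partial\T\cap\supp\chi$. Let $0\le\chi'\le1$ be a test function equal to $1$ near $Z$ and supported within distance $\ve$ of $Z$. By \eqref{interior}, $\Phi^+(\chi\Lambda)=\Phi^+(\chi'\chi\Lambda)$. In a Lipschitz chart, $\rho$ is comparable to the height above the boundary graph. Hence $\T\cap\supp\chi'$ has area at most $C\sigma(Z)+o(1)$ as $\ve\to0$. By Lemma~\ref{weak}(a), $\|\chi'\chi(\Lambda-G_h)\|^2\le Ch$ for small $h$, with $C$ independent of $\chi$ and $\chi'$. Apply \eqref{ab} with the functions $\chi'\chi G_h$, and let $\ve\to0$.
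\end{proof}

\subsection{The half-space}

\begin{lemma}\label{half}
Let $\D=\Pi$. There is a constant $\gamma=\gamma(d,\nu,q)\in(0,\infty)$ such that every $\mu=\sum_{j=0}^{\lceil s\rceil}\psi_jI^{j-s}(x_d)$ with $\psi_j\in C_c^\infty(\R^d)$ satisfies
$$
\Phi^-(\mu)=\Phi^+(\mu)=\gamma\int_{\R^{d-1}}|\psi_0(x',0)|^p\,dx' .
$$
\end{lemma}

\begin{proof}
Fix $\chi_*\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. For compactly supported $\varphi\in L^2(\R^{d-1})$, put $\mu_\varphi=\varphi\otimes\chi_*I^{-s}$. Let $\mathbf 1$ be the indicator function of $[0,1]^{d-1}$, and let $\gamma^\pm=\Phi^\pm(\mu_{\mathbf 1})$.

\emph{Step 1: reduction to $\mu_\varphi$.} Let $M$ be a mollifier on $\R$ supported in $(1,2)$, and put $G_{j,t}=I^{j-s}*M_t$. This function vanishes on $(-\infty,t]$, and by homogeneity $|G_{j,t}(x_d)|\le Cx_d^{j-s}$. The Fourier transform of $I^{j-s}$ is $(i\omega+0)^{s-j-1}$, so
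$$
\|I^{j-s}-G_{j,t}\|^2_{H^{-s}(\R)}\le C\int_\R|\omega|^{-2j-2}|1-\hat M(t\omega)|^2d\omega=Ct^{2j+1}.
$$
Moreover, $\|\varphi\otimes u\|\le C\|\varphi\|_{L^2}\|u\|_{H^{-s}(\R)}$. Lemma~\ref{grid}, applied to $\varphi\otimes\chi_*G_{0,h}$, and \eqref{hom} now give the following uniform bound for every compact $S\subset\R^{d-1}$:
\begin{equation}\label{cont}
\Phi_h(\mu_\varphi)\le C_S\,\ve^p\quad\text{if }\supp\varphi\subset S,\ \ \|\varphi\|_{L^2}\le\ve,\ \ h\le h_0(S,\ve).
\end{equation}
In particular, $\gamma^+<\infty$.

For $j\ge1$, approximate $\psi_jI^{j-s}$ by $\psi_jG_{j,Rh}$. The squared error is $O(h^3)$, so Lemma~\ref{grid} gives $\Phi^+(\psi_jI^{j-s})\le CR^{-\beta}$ for every $R\ge1$. Thus $\Phi^+(\psi_jI^{j-s})=0$. With $\varphi=\psi_0(\cdot,0)$, the function $\psi_0-\varphi\otimes\chi_*$ is $x_d$ times a test function, and $x_dI^{-s}=(1-s)I^{1-s}$. It follows that $\Phi^\pm(\mu)=\Phi^\pm(\mu_\varphi)$.

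\emph{Step 2: scaling.} Take a regular sequence from Lemma~\ref{local}(b), with all $u_k$ supported in a fixed box whose interior meets $\Pi$. The moments of $u_k$ tend to zero. By adding point masses at a fixed finite subset of the box and of $\Pi$, we can make all moments of order less than $L$ vanish, at an extra cost $o(1)$. Then $|\hat u_k(\omega)|\le o(1)|\omega|^L$ uniformly on bounded sets. The ratio of the weights $(\lambda^2+|\omega|^2)^{-s}$ and $|\omega|^{-2s}$ tends to $1$ at infinity. Therefore
\begin{equation}\label{zero}
\|u_k\|_{\lambda'}^2=\|u_k\|_0^2+o(1)\qquad\text{for each }\lambda'>0,
\end{equation}
and $\Phi^\pm$ does not depend on $\lambda$.

Let $S_r\mu=r^{-s}\mu(\cdot/r)$. Then $\|S_r\mu\|_\lambda^2=r^d\|\mu\|_{r\lambda}^2$, and hence $\Phi^\pm(S_r\mu)=r^{d-1}\Phi^\pm(\mu)$. The difference between $S_r\mu_\varphi$ and $\mu_{\varphi(\cdot/r)}$ is covered by \eqref{interior}. Using \eqref{hom} and Lemma~\ref{local}(c), we obtain
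\begin{equation}\label{sandwich}
\gamma^-\int|\varphi|^p\le\Phi^-(\mu_\varphi)\le\Phi^+(\mu_\varphi)\le\gamma^+\int|\varphi|^p
\end{equation}
for linear combinations of indicators of disjoint closed cubes parallel to the axes. By \eqref{tri}, \eqref{cont} and density, \eqref{sandwich} holds for all $\varphi$.

\emph{Step 3: $\gamma^+\le\gamma^-$.} Let $\varphi$ be the indicator of $[\delta,1-\delta]^{d-1}$ for a small $\delta>0$. By scaling, $\Phi^-(\mu_\varphi)\le\gamma^-$. Choose a regular sequence $Q_k$ for $\mu_\varphi$, at levels $h_k$, with cost at most $\gamma^-+o(1)$. As in Step~2, arrange that $u_k$ has vanishing moments of order less than $L$ and is supported in $B=[\delta/2,1-\delta/2]^{d-1}\times[-3,3]$.

We first show that lattice translates of $u_k$ are almost orthogonal. For $|\alpha|>2\nu$, the function $\partial^\alpha K_1$ is the kernel of a symbol of order $|\alpha|-2s>-d$. Since $K_{\lambda'}(x)=(\lambda')^{-2\nu}K_1(\lambda'x)$, it follows that
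$$
|\partial^\alpha K_{\lambda'}(x)|\le C_\alpha|x|^{2\nu-|\alpha|}\qquad\text{for all }x\ne0,\ \lambda'>0 .
$$
For nonzero $j\in\mathbb Z^{d-1}\times\{0\}$, the inner product $\langle u_k,\tau_ju_k\rangle_{\lambda'}$ is the value of $u_k\otimes u_k$ on $K_{\lambda'}(x-\tilde x-j)$. Because of the vanishing moments, we may subtract the Taylor polynomial of degree $L-1$ in $x-\tilde x$ at $0$. On a fixed convex neighbourhood of $B\times B$ we have $|x-\tilde x-j|\ge|j|/C_\delta$, so each derivative of the remainder is $O(|j|^{2\nu-L})$ there. Hence
\begin{equation}\label{orth}
\sum_{j\ne0}\sup_{\lambda'>0}|\langle u_k,\tau_ju_k\rangle_{\lambda'}|\le C_\delta\|u_k\|^2_{H^{-s-1}}\longrightarrow0 .
\end{equation}

Now fix $k$ with $h_k\le1$, let $N$ be a large integer and put $h=h_k/N$. Let $j$ run over $\{0,\dots,N-1\}^{d-1}$, and put $\varphi_N=\sum_j\varphi(N\cdot-j)$. Then
$$
\mu_{\mathbf 1}=\sum_jS_{1/N}\tau_j\mu_\varphi\;+\;\mu_{\mathbf 1-\varphi_N}\;+\;\varphi_N\otimes\big(\chi_*-\chi_*(N\cdot)\big)I^{-s}.
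$$
For the first term we use the rule $\sum_jS_{1/N}\tau_jQ_k$. Its cost at level $h$ is
$$
N^{1-d}\Big\|\sum_j\tau_ju_k\Big\|_{\lambda/N}^2+h_k^{d-1}\#Q_k .
$$
By \eqref{zero}, \eqref{orth} and $\|u_k\|_{\lambda/N}\le\|u_k\|_0$, this is at most $\gamma^-+\ve_k$, where $\ve_k\to0$ does not depend on $N$. For large $N$, the second term has $\Phi_h\le C\delta^{p/2}$ by \eqref{cont}. The third is a function bounded by $Cx_d^{-s}$ and supported in $[0,1]^{d-1}\times[h/h_k,2]$, so it has $\Phi_h\le Ch_k^\beta$ by Lemma~\ref{grid}.

The ratio of consecutive levels $h_k/N$ tends to $1$, so $\limsup_N\Phi_{h_k/N}(\mu_{\mathbf 1})=\gamma^+$. By \eqref{tri},
$$
(\gamma^+)^{1/2}\le(\gamma^-+\ve_k)^{1/2}+C\delta^{p/4}+Ch_k^{\beta/2}.
$$
Letting $k\to\infty$ and then $\delta\to0$ gives $\gamma^+=\gamma^-=:\gamma$.

\emph{Step 4: $\gamma>0$.} Choose a test function $v$ supported in $(0,1)^{d-1}\times(-1,1)$ with $\mu_{\mathbf 1}(v)=1$. Given a rule $Q$, let $N$ be the least positive integer with $N^{d-1}\ge2\#Q$. The $N^{d-1}$ functions $v(N\cdot-j)$ have disjoint supports, and at least half of these supports contain no site of $Q$. Let $v_N$ be the sum of the corresponding functions. Then
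$$
Q(v_N)=0,\qquad\mu_{\mathbf 1}(v_N)\ge\tfrac12N^{d-1}N^{s-d},\qquad\|v_N\|^2_{H^s}\le CN^{2s-1}.
$$
The last bound is immediate for integer orders and follows for $s$ by interpolation. Thus $\|\mu_{\mathbf 1}-Q\|^2\ge1/(CN)$. The cost of $Q$ is therefore at least
$$
\frac1{Ch\,(1+\#Q)^{1/(d-1)}}+h^{d-1}\#Q,
$$
which is bounded away from zero as $h\to0$.
\end{proof}

\subsection{Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th4}}

We return to $\D=\T$ and put
$$
\kappa=(d-1)(\gamma/d)^{d/(d-1)}.
$$

\begin{lemma}\label{global}
For every $\chi\in C_c^\infty(\R^d)$ we have $\Phi^\pm(\chi\Lambda)=\gamma\int_\Sigma|\chi\psi|^pd\sigma<\infty$.
\end{lemma}

\begin{proof}
By \eqref{hom} we may assume $|\chi|\le1$. Fix $\ve>0$. Near $z\in\Sigma$, use as coordinates the projection onto the tangent plane at $z$ together with $\rho$. This chart maps $\T$ locally onto $\Pi$. On a small neighbourhood of $z$, its derivative is within $\ve$ of an orthogonal matrix and \eqref{expansion} holds.

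By inner regularity, there are finitely many disjoint compact subsets of $\Sigma$, each inside such a neighbourhood, that cover $\partial\T$ up to measure $\ve$. Choose test functions $0\le\chi_j\le1$, $j\geq1$, equal to $1$ near these sets and with disjoint supports inside the neighbourhoods. Lemma~\ref{half} and Lemma~\ref{local}(d), applied to the chart and to its inverse, give
$$
\Phi^\pm(\chi_j\chi\Lambda)=(1+O(\ve))\,\gamma\int_\Sigma|\chi_j\chi\psi|^pd\sigma .
$$
The first part of Lemma~\ref{local}(c) and Fatou's lemma, as $\ve\to0$, yield $\Phi^-(\chi\Lambda)\ge\gamma\int|\chi\psi|^pd\sigma$. The integral is therefore finite by Lemma~\ref{corner}. For $\chi_0=1-\sum_{j\ge1}\chi_j$, the same lemma gives $\Phi^+(\chi_0\chi\Lambda)\le C\ve^{1/d}$. The upper bound now follows from \eqref{tri} and the second part of Lemma~\ref{local}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
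Put $h=n^{-1/(d-1)}$. We may pass to a subsequence along which $E(X_n)/h$ tends to its lower limit $A'$, and assume $A'<\infty$. By \eqref{pyth}, the BLUP based on $X_n$ is a rule for $\Lambda$ with squared error $E(X_n)$. Replace it by the regular rule $Q_n'$ of Lemma~\ref{local}(a), with normalized error $u_n$. Along a further subsequence, the measures $(Ju_n)^2dx$ converge vaguely to a measure $\mathfrak m$ of mass at most $A'$.

Let $r>0$, let $0\le\chi\le1$ be a test function, and use $r\chi Q_n'$ as a rule for $r\chi\Lambda$. It has at most $n(\xi(\supp\chi)+o(1))$ sites. Lemmas~\ref{weak}(a) and~\ref{global} give
$$
\gamma r^p\int|\chi\psi|^pd\sigma\le r^2\int\chi^2d\mathfrak m+\xi(\supp\chi).
$$
Shrinking the support of $\chi$ to a compact set on which $\chi=1$, and then using inner regularity, we obtain the inequality of measures $\gamma r^p|\psi|^p\sigma\le r^2\mathfrak m+\xi$.

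Let $\mathfrak m'$ be the density of the part of $\mathfrak m$ that is absolutely continuous with respect to $\sigma$. Then, $\sigma$-almost everywhere, $\gamma r^p|\psi|^p\le r^2\mathfrak m'+w$ for all rational $r>0$, and hence for all $r>0$. Substituting $x=r^{-2/d}$, we find that where $\psi\ne0$,
$$
\mathfrak m'\ge\sup_{x>0}\big(\gamma|\psi|^px-wx^d\big)=\kappa\,\psi^2w^{-1/(d-1)} .
$$
Integration with respect to $\sigma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Every sequence $\xi_n$ has weakly convergent subsequences, and each limit satisfies $\int w\,d\sigma\le1$. If the integral in Theorem~\ref{th1} is finite, H\"older's inequality gives
\begin{equation}\label{holder}
\int|\psi|^pd\sigma\le\Big(\int_{\{\psi\neq0\}}\psi^2w^{-1/(d-1)}d\sigma\Big)^{p/2}\Big(\int w\,d\sigma\Big)^{1/d}.
\end{equation}
So Theorem~\ref{th1} implies the lower bound in \eqref{main}.

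For the upper bound, put $W=\gamma\int|\psi|^pd\sigma$, fix $\ve>0$ and define $h$ by $nh^{d-1}=W/d+\ve$. By Lemmas~\ref{global} and~\ref{local}(b), there is a regular sequence $Q_n$ for $\Lambda$ whose cost tends to $W$. Let $(a_1,a_2)$ be a limit point of $(h^{-1}\|\Lambda-Q_n\|^2,\,h^{d-1}\#Q_n)$. Using $rQ_n$ as a rule for $r\Lambda$, we see that
$$
r^2a_1+a_2\ge r^pW\quad\text{for all }r>0,\quad\text{with equality at }r=1 .
$$
Differentiating at $r=1$ gives $a_1=(d-1)W/d$ and $a_2=W/d$. In particular, $\#Q_n+m\le n$ for large $n$.

By regularity, $(\Lambda-Q_n)(f)=o(\sqrt h)$. Fix $m$ points of $\T$ at which the vectors $f(t)$ are linearly independent. Adding masses of size $o(\sqrt h)$ at these points makes $Q_n$ unbiased. Then \eqref{pyth} gives
$$
\limsup_{n\to\infty}n^{1/(d-1)}E_n\le(d-1)\frac Wd\Big(\frac Wd+\ve\Big)^{1/(d-1)} .
$$
Letting $\ve\to0$ proves \eqref{main}.

Finally, let $\psi\not\equiv0$ and $E(X_n)/E_n\to1$. For each limit point $\xi$ of $\xi_n$, Theorem~\ref{th1} and \eqref{main} force $\int w\,d\sigma=1$ and equality in \eqref{holder}. Hence $\xi=w\sigma$ with $w$ proportional to $|\psi|^p$.
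\end{proof}

Since $q$ was arbitrary, this also proves Theorem~\ref{th4}.

\subsection{Proof of Theorem \ref{th3}}

(a) Suppose $\psi\equiv0$. Since $\rho I^{-s}(\rho)=(1-s)I^{1-s}(\rho)$, the expansion \eqref{expansion} can be written without the term $j=0$. As $\Lambda$ is smooth in the interior and $I^{-s}$ is locally in $H^{-s}$, all first derivatives of $\Lambda$ belong to $H_\T$.

Consider a generator $\Omega=(x-t_0)_i\partial_j-(x-t_0)_j\partial_i$ of the rotations about $t_0$. It commutes with convolution by $K$, annihilates $K(\cdot-t_0)$ and preserves the span of the components of $f$. By \eqref{normal}, $K*\Omega\Lambda=\Omega(c^\top f)$ in the interior of $\T$. Since $\Omega\Lambda\in H_\T$ and $\Lambda$ is unbiased,
$$
\|\Omega\Lambda\|^2=(\Omega\Lambda)\big(\Omega(c^\top f)\big)=-\Lambda\big(\Omega^2(c^\top f)\big)=-\Omega^2(c^\top f)(t_0)=0 .
$$
The last equality holds because the coefficients of $\Omega$ vanish at $t_0$.

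Thus $\Lambda$ is invariant under rotations about $t_0$. As $d\ge2$, its support is a union of spheres centred at $t_0$. The set $\R^d\setminus\T$ is connected and unbounded and contains $t_0$, so it meets every such sphere. Hence $\Lambda=0$. If $m>0$, this contradicts $\Lambda(1)=1$. If $m=0$, it contradicts \eqref{normal}, since $K>0$.

(b) For $v\in C^\infty(\R^d)$, let $\zeta_v$ be the element of $H_\T$ with $K*\zeta_v=v$ on $\T$. By the Riesz representation theorem, it exists, is unique and depends continuously on $v$. The Appendix shows that it has an expansion \eqref{expansion}. Let $\eta(v)$ be its boundary coefficient at $z$.

Use the chart from Lemma~\ref{global}, with $z$ as origin, and take a test function $v_0$ on which $I^{-s}(x_d)$ has the value $1$. In these coordinates, homogeneity gives $\eta(v)=\lim_{r\to0}r^{s-d}\zeta_v(v_0(\cdot/r))$. By the Banach--Steinhaus theorem, $\eta$ is a distribution, and it is supported in $\T$.

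Let $\zeta_f$ be the vector with components $\zeta_{f_i}$, and let $\mathsf C$ be their Gram matrix, which is nonsingular. Unbiasedness and \eqref{normal} give $c=\mathsf C^{-1}(f(t_0)-K*\zeta_f(t_0))$. With $b=\mathsf C^{-1}\eta(f)$, it follows that
$$
\psi(z)=\big(K*(\eta-b^\top\zeta_f)\big)(t_0)+b^\top f(t_0).
$$
This is real-analytic outside $\T$, because $K$ is real-analytic away from the origin.

Suppose that it vanishes identically. The first term tends to zero at infinity and the second is a polynomial, so $b=0$. Hence $\eta'=K*\eta$ is supported in $\T$. Take $\zeta=\chi I^{-s}(\rho)$, where the test function $\chi$ is supported near $z$ and $\chi(z)=1$. By (G1) in the Appendix, $K*\zeta$ agrees on $\T$ with some $v\in C^\infty(\R^d)$. Then $\zeta_v=\zeta$ and $\eta(v)=1$. We derive a contradiction in two cases.

If $s$ is not an integer, consider the identity $\hat\eta=(\lambda^2+|\omega|^2)^s\widehat{\eta'}$. Both transforms are nonzero entire functions. Restricting them to a suitable line through the origin shows that $(\lambda^2+x^2)^s$ extends to a meromorphic function on $\mathbb C$, which is false.

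If $s$ is an integer, then $P=(\lambda^2-\Delta)^s$ is a differential operator and $\zeta$ is supported in $\partial\T$. So $Pv=0$ in the interior of $\T$, and $Pv$ vanishes on $\T$ together with all its derivatives. A distribution supported in $\T$ annihilates such a function \citep[Thm.~2.3.3]{H1}. Thus $\eta(v)=\eta'(Pv)=0$, which is again a contradiction. \hfill$\Box$

\section{Appendix: the continuous BLUP near the boundary}

We prove Proposition~\ref{prop}. The proof of \eqref{expansion} applies to every $\Lambda\in H_\T$ for which $K*\Lambda$ agrees on $\T$ with a function $g$ that is smooth near $\T$. A related boundary analysis for the exponential kernel appears in \citet{GGL}.

We use the following results of \citet[Prop.~1, Thm.~2 and Sect.~4]{Grubb}, which build on work of Vishik, Eskin and H\"ormander. Let $D$ be a bounded domain with smooth boundary, and let $\mathcal E_{-s}$ be the space of distributions supported in $\overline D$ that are smooth in $D$ and have the form \eqref{expansion} near $\partial D$. A classical pseudodifferential operator is \emph{of type $-s$} if it satisfies the $(-s)$-transmission condition. This holds for every $D$ if its symbol is an asymptotic sum of terms that are homogeneous of degree $-2s-j$ and have parity $(-1)^j$ in $\omega$. For $t>-s-1/2$, let $H^{-s(t)}$ be H\"ormander's transmission space on $\overline D$. We need only these properties.

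\begin{itemize}
\item[(G1)] An operator of order $k$ and type $-s$, followed by restriction to $D$, maps $\mathcal E_{-s}$ into $C^\infty(\overline D)$ and $H^{-s(t)}$ into $H^{t-k}(D)$.
\item[(G2)] Let $\mathcal K$ be elliptic of order $-2s$, with type and factorization index $-s$, and let $\mu\in H^{-s}$ be supported in $\overline D$. If $\mathcal K\mu|_D\in H^{t+2s}(D)$, then $\mu\in H^{-s(t)}$. If $\mathcal K\mu|_D\in C^\infty(\overline D)$, then $\mu\in\mathcal E_{-s}$.
\end{itemize}

Let $\mathcal K$ be convolution with $K$. Its symbol is even, and its principal symbol is $(|\omega'|+i\omega_d)^{-s}(|\omega'|-i\omega_d)^{-s}$ in any orthonormal coordinates, so (G2) applies. For a test function $\chi$, the commutator $[\mathcal K,\chi]$ has order $-2s-1$ and type $-s$.

Given $z\in\Sigma$, choose a smooth domain $D\subset\T$ whose closure coincides with $\T$ in a neighbourhood $U$ of $z$. We show by induction on $k$ that $\mathcal K(\chi\Lambda)|_D\in H^{s+k}(D)$ for all $\chi\in C_c^\infty(U)$. The case $k=0$ is clear. Take $\chi'\in C_c^\infty(U)$ equal to $1$ near $\supp\chi$. On $D$ we have
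$$
\mathcal K(\chi\Lambda)=\chi g+[\mathcal K,\chi](\chi'\Lambda)-\chi\,\mathcal K\big((1-\chi')\Lambda\big).
$$
The first and third terms are smooth. By the induction hypothesis and (G2), $\chi'\Lambda\in H^{-s(k-s)}$. So the second term lies in $H^{s+k+1}(D)$ by (G1). This completes the induction. The last part of (G2) now gives $\chi\Lambda\in\mathcal E_{-s}$, which proves \eqref{expansion}.

It remains to prove \eqref{psi}. Let $\Lambda^x$ be the continuous BLUP of $y(x)$. The functional $\delta_x-\Lambda^x$ annihilates $f$, and $g-K*\Lambda$ vanishes on $\T$. Hence
$$
\mathrm{Cov}(e(t_0),e(x))=(\delta_x-\Lambda^x)(g-K*\Lambda)=(g-K*\Lambda)(x).
$$
By \eqref{expansion}, $\Lambda$ is conormal to $\Sigma$ with principal symbol $\psi\,(i\omega)^{s-1}$, where $\omega\in\R$ is dual to $\rho$. A pseudodifferential operator multiplies this symbol by its own principal symbol \citep[Sect.~18.2]{H3}. So $K*\Lambda$ has the symbol
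$$
\psi\,(i\omega)^{s-1}|\omega|^{-2s}+O(|\omega|^{-s-2})=-\psi\,(-i\omega)^{-s-1}+O(|\omega|^{-s-2}).
$$
Away from $\omega=0$, the function $(-i\omega)^{-s-1}$ is the Fourier transform of $I^s(-\rho)$. Along the normal line through $z$, the difference $g-K*\Lambda-\psi(z)I^s(-\rho)$ therefore belongs, near $z$, to every H\"older class of order less than $s+1$. It vanishes for $\rho\ge0$, so it is $o(|\rho|^s)$. This is \eqref{psi}. \hfill$\Box$

\end{document}
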